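# An Elementary Consistency Proof for Statistical Linear Destriping of Pushbroom Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—Carfantan and Idier proposed to calibrate the linear detectors of a pushbroom instrument by minimizing a penalized criterion. Their main theorem states that the differences between neighboring log-gains are estimated consistently as the number of rows grows. It assumes a continuous, even, strictly unimodal potential. It also assumes that the horizontal differences of the log-image are stationary and ergodic, with an even, strictly unimodal density under which the potential is integrable. We give a short, complete proof under the same assumptions. Matching equiprobable intervals with their neighbors bounds the criterion from below for all gain values at once. No compactness argument, uniform law of large numbers, or theory of minimum contrast estimation is needed.**

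***Index Terms*—Calibration, consistency, destriping, M-estimation, unimodality.**

## I. Introduction

PUSHBROOM instruments record each column of an image with a separate detector, so unequal gains show up as stripes. Carfantan and Idier [1] estimate these gains from the striped image alone, using a maximum *a posteriori* (MAP) criterion derived from a Markov model of the scene. Their main theorem [1, Prop. 1] says that the differences of log-gains are recovered in the limit even if that model is wrong. Only ergodicity, symmetry, unimodality, and one moment condition are required.

The difficulty is that the gains range over an unbounded set, while the potential in the criterion may be bounded and nonconvex. Convergence of the criterion at each point then does not, by itself, locate the minimizer. Earlier work on such questions falls into two groups.

The first consists of general consistency theorems. The proof in [1] relies on one of them. It eliminates one variable and computes the pointwise limit of the criterion. It then shows that this limit has a unique minimizer, by adapting Purkayastha's proof [2] of Wintner's theorem on unimodal convolutions [3]. Finally, it invokes minimum contrast theory [4], whose regularity conditions are not checked there. Other general results use finite coverings with a separate treatment of infinity [5], [6], epi-convergence [7], or uniform convergence on compact sets [8]. The last two methods also require confining the minimizers to a bounded set.

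The second group comes from robust estimation. Freedman and Diaconis [9] showed that location estimators with a nonconvex loss can be inconsistent for multimodal densities, and they obtained positive results for symmetric unimodal ones (see also [10]). Consistency for dependent data can be deduced from weak continuity of the estimating functional [11]. For symmetric unimodal densities, a classical reflection argument identifies the minimizer of the expected loss [12, Ch. 10]. The passage from the expected loss to the sample remains a separate task.

In this paper, that passage is reduced to counting. We cut the real line into equiprobable cells and match each bounded cell with a neighbor on which the potential is larger. If every cell holds nearly its share of the data, the criterion lies everywhere above a convolution with a truncated density. One identity then bounds this convolution from below.

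Several ingredients are borrowed. Equiprobable cells appear in the usual proof of the Glivenko–Cantelli theorem [13, Sec. 19.1], and comparing a cell with its neighbor is the idea of the integral test for series. The identity is a form of the reflection argument just mentioned. Comparing a lower bound with the value at the true parameter goes back to Wald [5]. Our contribution is the global bound (4) below and the proof built on it.

Section II defines the model and the estimator. Section III states and proves the theorem and discusses its scope. Section IV concludes. The Appendix contains complements that the main proof does not use.

## II. Problem Statement

### A. Detector Model

The image has $R$ rows and a fixed number $C\ge2$ of columns. All intensities and gains are written in logarithmic scale, and we omit the superscript $\ell$ used for this purpose in [1]. A linear detector response then reads

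$$y_{r,c}=x_{r,c}+\widetilde g_c,$$

where $\boldsymbol x$ is the scene, $\boldsymbol y$ is the observed image, and $\widetilde{\boldsymbol g}\in\mathbf R^C$ is the vector of true log-gains. For $1\le c<C$, put

$$\delta g_c=g_c-g_{c+1},\qquad \delta y_{r,c}=y_{r,c}-y_{r,c+1},\qquad Z_{r,c}=x_{r,c}-x_{r,c+1}.$$

The scene is random, and $Z_{r,c}$ is the variable denoted $\delta X^\ell_{r,c}$ in [1].

### B. MAP Estimation

Given a potential $\phi$ and a constant $\lambda\ge0$, the estimator $\widehat{\boldsymbol g}$ is any measurable choice of a global minimizer over $\mathbf R^C$ of

$$J(\boldsymbol g)=\sum_{r=1}^R\sum_{c=1}^{C-1}\phi(\delta g_c-\delta y_{r,c})+\lambda\|\boldsymbol g\|^2. \tag{1}$$

This is criterion (8) of [1]. For even $\phi$, it can be rewritten as

$$\frac{J(\boldsymbol g)}R=\sum_{c=1}^{C-1}S_c(\delta g_c-\delta\widetilde g_c)+\frac\lambda R\|\boldsymbol g\|^2,
\qquad S_c(t)=\frac1R\sum_{r=1}^R\phi(Z_{r,c}-t). \tag{2}$$

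Minimizers exist under condition a) below. If $\lambda>0$, then $J$ is continuous and coercive. If $\lambda=0$, the differences $\delta g_c$ can be optimized separately, and $S_c$ attains its minimum between the smallest and the largest $Z_{r,c}$.

## III. Convergence Properties

### A. Convergence Result

*Definition 1:* An even function is *u-type unimodal* if it is strictly increasing on $[0,\infty)$, and *n-type unimodal* if it is strictly decreasing there. We add *in the wide sense* when the monotonicity need not be strict.

Strict monotonicity is the meaning used in [1, App. I-B]. The wide sense is treated in Section III-B. For even $\phi$, we have $\phi*p(t)=\int\phi(z-t)p(z)\,dz$.

*Proposition 1 (Carfantan and Idier [1]):* Suppose that the following conditions hold for $1\le c<C$.

a) The potential $\phi$ is even, continuous, and u-type unimodal, with $\phi(0)=0$.

b) The sequence $(Z_{r,c})_r$ is stationary and ergodic, in the sense that $\frac1R\sum_{r=1}^R f(Z_{r,c})\to\mathrm E[f(Z_{1,c})]$ in probability whenever $\mathrm E|f(Z_{1,c})|<\infty$.

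c) The variable $Z_{1,c}$ has an even, n-type unimodal density $p_c$.

d) $\phi*p_c(0)<\infty$.

Then $\delta\widehat{\boldsymbol g}\to\delta\widetilde{\boldsymbol g}$ in probability as $R\to\infty$.

*Proof:* Fix $\epsilon>0$. Let $N\ge3$ be an integer, to be chosen in Step 3 independently of $R$, and put $\theta=N/(N+1)$.

For each $c$, partition $\mathbf R$ into consecutive intervals $I_1,\dots,I_N$, called cells, each of probability $1/N$ under $p_c$. Since $p_c$ is even, the bounded cells $I_2,\dots,I_{N-1}$ form an interval with endpoints $\pm b_c$. Define the truncated density

$$q_c=\theta\,p_c\,\mathbf 1_{[-b_c,b_c]}.$$

Let $A_R$ be the event that, for every $c$, each cell contains at least $R/(N+1)$ of the values $Z_{1,c},\dots,Z_{R,c}$. Condition b), applied to the indicators of the finitely many cells, gives

$$\Pr(A_R)\to1. \tag{3}$$

We drop the index $c$ in Steps 1 and 2.

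*Step 1: Matching the cells.* We claim that, on $A_R$,

$$S(t)\ge\phi*q(t)\qquad\text{for all }t\in\mathbf R. \tag{4}$$

Given $t$, match each bounded cell $I_k$ with its neighbor $I_{k'}$ on the side away from $t$. That is, $k'=k+1$ if the midpoint of $I_k$ is at least $t$, and $k'=k-1$ otherwise. The cells sent to the left all precede those sent to the right, so $k\mapsto k'$ is one-to-one.

Every $z'\in I_{k'}$ is at least as far from $t$ as every $z\in I_k$. Indeed, if $k'=k+1$ and $a$ is the right endpoint of $I_k$, then $|z-t|\le a-t\le z'-t$. The other case is symmetric. Thus $\phi(z'-t)\ge\phi(z-t)$, and averaging over $z\in I_k$ gives

$$\phi(z'-t)\ge N\int_{I_k}\phi(z-t)p(z)\,dz\qquad\text{for all }z'\in I_{k'}.$$

The cells $I_{k'}$ are distinct, each contains at least $R/(N+1)$ data values, and $\phi\ge0$. Hence

$$S(t)\ge\frac N{N+1}\sum_{k=2}^{N-1}\int_{I_k}\phi(z-t)p(z)\,dz=\phi*q(t).$$

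*Step 2: The cost of a shift.* The function $\phi*q$ is even, and it is finite because $q$ has bounded support. We have

$$\phi*q(t)-\phi*q(0)=\frac12\int\big(\phi(z+t)-\phi(z)\big)\big(q(z)-q(z+t)\big)\,dz, \tag{5}$$

since the integral expands to $\phi*q(-t)+\phi*q(t)-2\,\phi*q(0)$.

Both factors are nonnegative if $|z+t|\ge|z|$, and both are nonpositive otherwise. The integrand is therefore nonnegative. For $t\ge\epsilon$ and $0\le z\le b$, we have $q(z)=\theta p(z)$ and $q(z+t)\le\theta p(z+\epsilon)$. The integrand is then at least $\theta h(z)$, where

$$h(z)=\big(\phi(z+\epsilon)-\phi(z)\big)\big(p(z)-p(z+\epsilon)\big),\qquad z\ge0. \tag{6}$$

By (4) and the evenness of $\phi*q$, it follows that, on $A_R$,

$$S(t)\ge\phi*q(0)+\mathbf 1_{\{|t|\ge\epsilon\}}\,\frac\theta2\int_0^b h(z)\,dz\qquad\text{for all }t\in\mathbf R. \tag{7}$$

*Step 3: Comparison with the true gains.* Each $h_c$ is independent of $N$, and it is positive by a) and c). We can thus fix $\kappa$ with

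$$0<\kappa<\frac12\int_0^\infty h_c(z)\,dz\qquad\text{for all }c. \tag{8}$$

Put $m=\sum_c\phi*p_c(0)$, which is finite by d). As $N\to\infty$, $\theta$ increases to $1$, and $b_c$ increases to the supremum of the support of $p_c$. By monotone convergence, we can fix $N$ so large that

$$\frac\theta2\int_0^{b_c}h_c(z)\,dz\ge\kappa\ \text{ for all }c,\qquad M:=\kappa+\sum_c\phi*q_c(0)>m.$$

Summing (7) over $c$ in (2) shows that, on $A_R$,

$$\max_c|\delta g_c-\delta\widetilde g_c|\ge\epsilon\quad\Longrightarrow\quad J(\boldsymbol g)/R\ge M. \tag{9}$$

On the other hand, b) and d) give

$$\frac{J(\widehat{\boldsymbol g})}R\le\frac{J(\widetilde{\boldsymbol g})}R=\sum_cS_c(0)+\frac\lambda R\|\widetilde{\boldsymbol g}\|^2\longrightarrow m<M$$

in probability. Together with (3) and (9), this shows that $\max_c|\delta\widehat g_c-\delta\widetilde g_c|<\epsilon$ with probability tending to one. ■

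### B. Practical Considerations

The proof uses $N+1$ ergodic averages for each $c$, namely the $N$ cell frequencies and $S_c(0)$. Since (4) holds on the whole line, large errors need no separate treatment, and bounded and unbounded potentials are handled together. The penalty is discarded in (9) and is otherwise evaluated only at $\widetilde{\boldsymbol g}$, so no change of variables is needed.

The limiting functions $\phi*p_c$ are used only at the origin. This matters for the full statement, because conditions a)–d) do not make them finite elsewhere, contrary to what is asserted in the proof of [1, Prop. 2]. Appendix I-B gives an example. This issue does not arise for the four potentials used in the experiments of [1].

Some complements follow with little extra work. They are proved in Appendix I-A.

*Proposition 2:*

i) Under a)–d), the convergence in Proposition 1 is almost sure.

ii) If also $\lambda>0$, then $\widehat g_c\to\widetilde g_c-\frac1C\sum_{k=1}^C\widetilde g_k$ almost surely for every $c$. The log-gains themselves are thus recovered when their true values sum to zero.

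iii) Proposition 1 remains true with unimodality in the wide sense, provided that $\int_0^\infty h_c>0$ for all $c$ and all $\epsilon>0$. This proviso holds if $\phi$ is strictly unimodal. It also holds if every $p_c$ is strictly unimodal and $\phi\not\equiv0$.

Part iii) covers, for instance, a truncated quadratic potential with strictly unimodal densities. Without the proviso, the wide-sense statement is false (Appendix I-B).

## IV. Conclusion and Perspectives

The consistency theorem of [1] follows, under its original assumptions, from a matching of cells, one integral identity, and a comparison with the true gains.

As in [1], the result concerns global minimizers. The proof applies to any estimator with $J(\widehat{\boldsymbol g})\le J(\widetilde{\boldsymbol g})$, but it does not cover an arbitrary local minimizer of a nonconvex criterion. The matching also relies on the order of the real line. Vector-valued data, or the joint estimation of gains and offsets, would require a further argument.

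## Appendix I

### A. Proof of Proposition 2

i) Birkhoff's theorem [14] states that the averages of a stationary sequence of integrable random variables converge almost surely. For the finitely many averages used in the proof of Proposition 1, condition b) identifies the limits as the expectations. Almost surely, therefore, both $A_R$ and $J(\widetilde{\boldsymbol g})/R<M$ hold for all large $R$. Apply (9) for $\epsilon=1,1/2,1/3,\dots$

ii) Adding a constant to all components of $\boldsymbol g$ changes only the penalty in (1). For $\lambda>0$, a minimizer thus satisfies $\sum_c\widehat g_c=0$. The map $\delta$ is a linear bijection from this hyperplane onto $\mathbf R^{C-1}$. Applying its inverse to i) gives the claim.

iii) Strict monotonicity was used only to choose $\kappa$ in (8), which the proviso allows. If $p_c$ has bounded support, then $h_c$ vanishes beyond it, so the choice of $N$ is unaffected.

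If $\phi$ is strictly unimodal, the first factor in (6) is positive. The second is nonnegative, and its integral over $[0,\infty)$ is $\int_0^\epsilon p_c>0$. Hence $\int_0^\infty h_c>0$.

If $p_c$ is strictly unimodal, the second factor is positive. The first is nonnegative and continuous. If it vanished identically, then $\phi(n\epsilon)=0$ for all $n\ge0$, which forces $\phi\equiv0$. So $\int_0^\infty h_c>0$ whenever $\phi\not\equiv0$. ■

### B. Two Examples

In both examples, the $Z_{r,c}$ are independent with a common density $p$.

*An infinite limiting criterion.* Take $\phi(u)=e^{u^2}-1$ and $p(u)=\gamma e^{-u^2}/(1+u^2)$, where $\gamma$ is a normalizing constant. Conditions a)–d) hold, since $\phi(u)p(u)\le\gamma/(1+u^2)$. However,

$$\phi(z-t)p(z)=\gamma\,\frac{e^{t^2-2tz}}{1+z^2}-p(z),$$

so $\phi*p(t)=\infty$ for every $t\ne0$. This effect of rapidly growing losses is studied in general in [8, Lemma 4.1]. The proof of Proposition 1 covers the example unchanged.

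*Inconsistency in the wide sense.* Let $p$ be uniform on $[-1,1]$, let $\phi(u)=\max(|u|-2,0)$, and let $\lambda>0$. Suppose that $0<|\delta\widetilde g_c|\le1$ for all $c$. Then $|\delta y_{r,c}|\le2$ almost surely, so $J(\mathbf 0)=0$, while $J(\boldsymbol g)>0$ for $\boldsymbol g\ne\mathbf 0$. Thus $\delta\widehat{\boldsymbol g}=\mathbf 0\ne\delta\widetilde{\boldsymbol g}$ for every $R$.
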